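\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\op}[1]{\mathsf{#1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Cutoffs in the Limit Formula for Joint Spectral Radius:\\
Finiteness and Lower Bounds for\\
Polynomial Families of Positive Random Matrices}
\author{Claude}
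\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $p$-radius of a compactly supported matrix distribution converges,
as $p\to\infty$, to the joint spectral radius of the support. We ask
how much of this sequence is needed to determine its limit exactly.
Consider a family of distributions whose moments are polynomials in a
parameter from a $D$-dimensional semialgebraic set, and whose members
are all positive or all irreducible. We show that $2D+1$ suitably
chosen terms determine the limit within the family, and that this
number cannot be lowered in general. The indices of these terms can be
enormous. For $n\ge 6(k+5)^2$ we construct two uniform distributions on
pairs of positive $n\times n$ matrices whose joint spectral radii
differ, although their $p$-radii are equal for all integers
$p\le 2\uparrow^k3$. Hence no primitive recursive function of $n$ bounds
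the index needed. For distributions supported on a point and an ellipse
of positive matrices, the index needed is finite for each $n$ but
eventually exceeds every computable function of $n$.
\end{abstract}

\section{Introduction}

The joint spectral radius of Rota and Strang~\cite{RS} is the largest
exponential growth rate of products of matrices from a given set. It
decides the stability of a linear system under arbitrary switching. It
is also hard to evaluate: whether it is at most one is undecidable for
pairs of rational matrices~\cite{BT}. One therefore approaches it
through quantities that can be computed.

One such quantity is the $p$-radius, the growth rate in $p$th mean of
random products. When $p$ is even, or $p$ is an integer and the matrices
preserve a proper cone, it is obtained from a single eigenvalue
problem~\cite{P97}. Blondel and Nesterov~\cite{BN} used this eigenvalue
problem to approximate the joint spectral radius of $N$ matrices within
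a factor $N^{1/p}$.

Ogura and Martin~\cite{OM} extended the resulting limit formula to
probability distributions with possibly infinite support, under a cone
condition and a regularity condition. They deduced a characterization
of stability under arbitrary switching by stochastic Lyapunov functions
of all degrees. Morris~\cite{Morris} later proved the limit formula for
every distribution with compact support. These results involve an
infinite sequence of $p$-radii. For $N$ equally likely positive scalars,
by contrast, Newton's identities show that the first $N$ terms already
determine the limit. This suggests asking whether the formula can be cut
off for matrices too, if arbitrary processing of the retained terms is
allowed.

In this paper we show that it can, and that the cutoff may lie beyond
every computable bound. We consider families whose moments depend
polynomially on a parameter in a semialgebraic set of dimension $D$.
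Examples are the distributions with $N$ atoms and the interval matrices
of \cite[Example~5.12]{OM}. If all members are positive, or all are
irreducible, then $2D+1$ suitably chosen $p$-radii determine the joint
spectral radius within the family (Theorem~\ref{thm:finite}). Our main
results are two lower bounds on the largest index required. For uniform
distributions on pairs of positive $n\times n$ matrices it is not bounded
by any primitive recursive function of $n$ (Theorem~\ref{thm:pairs}). If
one of the two matrices is replaced by an ellipse of positive matrices,
it eventually exceeds every computable function of $n$
(Theorem~\ref{thm:ellipse}). Both bounds come from distributions whose
initial $p$-radii are \emph{exactly} equal, so they apply to every
method of extrapolation.

The closest earlier finiteness result known to us is that of Belkin and
Sinha~\cite{BS}, who used Hilbert's basis theorem to show that finitely
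many moments determine all moments in a polynomial family. Here only one
eigenvalue of each moment matrix is observed. It is not a polynomial in
the parameter, and finiteness fails without a further hypothesis
(Example~\ref{ex:reducible}). Our proof combines a dimension count as in
Sontag~\cite{Sontag} with Kurdyka's notion of an arc-analytic
function~\cite{Kurdyka}. A related inverse problem, in which the whole
pressure function of a scalar potential is given, is studied
in~\cite{PW}. The counter system behind Theorem~\ref{thm:pairs} is a
variant of those used by Schnoebelen~\cite{Schnoebelen}. The idea of
removing its illegal runs by a vanishing factor comes from the work of
Benedikt, Duff, Sharad, and Worrell~\cite{BDSW} on polynomial automata,
and the cancellation of low moments by parity goes back to Prouhet. We
are not aware of earlier bounds on the cutoff for noncommuting matrices.

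Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:jsc}
recalls the limit formula. Section~\ref{sec:finite} proves that the
cutoff is finite. Section~\ref{sec:lower} proves the lower bounds and
relates them to stochastic Lyapunov functions.

\section{Mathematical Preliminaries}\label{sec:prelim}

A matrix is \emph{positive} if all its entries are positive. A set of
real $n\times n$ matrices is \emph{irreducible} if its only common
invariant subspaces are $\{0\}$ and $\R^n$. We write $\rho(A)$ for the
spectral radius, $A^{\otimes p}$ for the Kronecker power, and $\T$ for
the unit circle in $\mathbb C$. All distributions have compact support,
and $p$ is always a positive integer.

\subsection{Semialgebraic Sets}

We use the following facts from \cite[Chapter~2]{BCR}. A set or function
defined by a first-order formula over the reals is semialgebraic. Every
semialgebraic set is a finite disjoint union of \emph{cells}, where a
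cell of dimension $k$ is the image of $(0,1)^k$ under a semialgebraic
real-analytic diffeomorphism \cite[Proposition~2.9.10]{BCR}. The
dimension of the set is the largest dimension of these cells, and we put
$\dim\emptyset=-1$. Dimension is additive under Cartesian products. A
semialgebraic subset of a $k$-dimensional cell with empty relative
interior has dimension less than $k$.

\subsection{Fast-Growing Functions and Register Machines}

Knuth's arrows are defined for integers $x,k\ge1$ by
\[
2\uparrow^0x=2x,\qquad 2\uparrow^k1=2,\qquad
2\uparrow^k(x+1)=2\uparrow^{k-1}(2\uparrow^kx).
\]
The function $k\mapsto2\uparrow^k3$ is a version of Ackermann's function
and is not bounded by any primitive recursive function.

A \emph{register machine} has finitely many counters $y_j$ with
nonnegative integer values. Its instructions are ``increase $y_j$ by one
and go to $b$'', ``if $y_j=0$ go to $b$, otherwise decrease $y_j$ by one
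and go to $b'$'', and ``halt''. Every computable function
$\mathbb N\to\mathbb N$ is computed by such a machine, and it is
undecidable whether a given machine halts when started with zero
counters~\cite{Minsky}.

\section{Joint Spectral Characteristics}\label{sec:jsc}

Let $\mu$ be a distribution on $\R^{n\times n}$, and let
$A,A_1,A_2,\dots$ be independent with distribution $\mu$. The $p$-radius
of $\mu$ and the joint spectral radius of its support are
\[
\rho_{p,\mu}=\lim_{k\to\infty}E[\norm{A_k\cdots A_1}^p]^{1/(pk)},
\qquad
\hat\rho(\mu)=\lim_{k\to\infty}\
\max_{M_i\in\supp\mu}\norm{M_k\cdots M_1}^{1/k}.
\]
Neither depends on the norm. We need two known results.

\begin{proposition}[{\cite[Proposition~3.3]{OM}}]\label{prop:kron}
If $p$ is even, or if $\supp\mu$ preserves a proper cone, then
$\rho_{p,\mu}^p=\rho(E[A^{\otimes p}])$.
\end{proposition}

\begin{proposition}[{\cite[Theorem~2.8]{Morris}, extending
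\cite[Theorem~4.1]{OM}}]\label{prop:limit}
Every distribution $\mu$ with compact support satisfies
$\lim_{p\to\infty}\rho_{p,\mu}=\hat\rho(\mu)$.
\end{proposition}

\section{Finite Cutoff for the Limit Formula}\label{sec:finite}

A family $\mathcal F=(\mu_\theta)_{\theta\in\Theta}$ of distributions on
$\R^{n\times n}$ is a \emph{polynomial family of dimension $D$} if
$\Theta$ is a nonempty semialgebraic set of dimension $D$ and, for every
$p$, the entries of $E[A^{\otimes p}]$ under $\mu_\theta$ are
polynomials in $\theta$. This holds for the laws of $F(\theta,\xi)$,
where $F$ is a matrix polynomial and $\xi$ is a fixed bounded random
vector. It also holds for distributions with $N$ atoms, parametrized by
the atoms and their probabilities.

We assume one of the following conditions.
\begin{enumerate}
\item[(P)] For every $\theta$, a matrix with law $\mu_\theta$ is positive
with probability one.
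\item[(I)] For every $\theta$, the set $\supp\mu_\theta$ is irreducible.
\end{enumerate}
Under (P) every $p$ is called \emph{admissible}. If only (I) holds, the
admissible $p$ are the even ones.

\begin{theorem}\label{thm:finite}
Let $\mathcal F$ be a polynomial family of dimension $D$ satisfying
\textup{(P)} or \textup{(I)}.
\begin{enumerate}
\item There are admissible $p_1<\dots<p_{2D+1}$ such that any
$\mu,\nu\in\mathcal F$ with $\rho_{p_j,\mu}=\rho_{p_j,\nu}$ for all $j$
satisfy $\hat\rho(\mu)=\hat\rho(\nu)$.
\item There is an integer $m$ such that, if $\mu,\nu\in\mathcal F$ have
the same $p$-radius for all admissible $p\le m$, then they have the same
$p$-radius for all admissible $p$.
\end{enumerate}
\end{theorem}

In particular, the following number is finite.

\begin{definition}
The \emph{cutoff} $m(\mathcal F)$ is the least $m\ge0$ such that any two
members of $\mathcal F$ with the same $p$-radius for all admissible
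$p\le m$ have the same joint spectral radius.
\end{definition}

The next two examples show that some hypothesis such as (P) or (I) is
needed, and that the number $2D+1$ is optimal.

\begin{example}\label{ex:reducible}
For $1\le t\le2$ let $\mu_t$ be uniform on
$\{\diag(1,t),\diag(1,0)\}$. Then $\rho_{p,\mu_t}^p=\max(1,t^p/2)$ and
$\hat\rho(\mu_t)=t$. The first $m$ radii are constant for
$1\le t\le2^{1/m}$, so no finite set of radii determines $\hat\rho$.
\end{example}

\begin{example}\label{ex:sharp}
Let $n=1$. Consider the distributions on $\{1,\dots,2D+2\}$ whose
support is either the set of all odd points or the set of all even
points. Parametrized by their weights, they form a polynomial family of
dimension $D$ satisfying (P). Given $2D$ distinct positive exponents,
choose $c\ne0$ with $\sum_{i=1}^{2D+2}c_i\,i^p=0$ for these exponents
and for $p=0$. By Descartes' rule of signs for exponential sums, the
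$c_i$ are nonzero and alternate in sign. After normalization, the
positive and negative parts of $c$ are two members with the same radii
at the given exponents. Their joint spectral radii are $2D+1$ and
$2D+2$.
\end{example}

\subsection{Proof}

For admissible $p$ put $R_p(\theta)=\rho_{p,\mu_\theta}^p$. This
function is semialgebraic by Proposition~\ref{prop:kron}. The
obstruction in Example~\ref{ex:reducible} is that $R_p$ passes from one
eigenvalue branch to another. We must exclude this under (I), where the
leading eigenvalue need not be simple.

Fix an even $p$. On the space of real forms of degree $p$ on $\R^n$
define
\[
(T_\mu V)(x)=E[V(Ax)].
\]
Let $\mathcal Q$ be the cone of finite sums of $p$th powers of linear
forms. It is closed, convex, and pointed, and it has nonempty interior.
The next lemma is a version of the existence of extremal
$L_p$-norms~\cite{P08}.

\begin{lemma}\label{lem:form}
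If $T_\mu V=\lambda V$ and $V$ is positive definite, then
$\lambda=\rho_{p,\mu}^p$. If $\supp\mu$ is irreducible, then $T_\mu$ has
an eigenvector in $\mathcal Q$, and every such eigenvector is positive
definite.
\end{lemma}

\begin{proof}
We have $E[V(A_k\cdots A_1x)]=\lambda^kV(x)$. If $V$ is positive
definite and $e_1,\dots,e_n$ is the standard basis, then
$\sum_iV(Me_i)$ lies between two positive constant multiples of
$\norm M^p$. This proves the first claim.

The map $T_\mu$ preserves $\mathcal Q$, so it has an eigenvector there
by the Perron--Frobenius theorem for proper cones
\cite[Chapter~1]{BP}. Let $V\in\mathcal Q$ be any eigenvector. Its zero
set is a subspace different from $\R^n$. If $V(x)=0$, then
$E[V(Ax)]=0$, and hence $V(Mx)=0$ for all $M\in\supp\mu$. By
irreducibility the zero set is $\{0\}$.
\end{proof}

\begin{proposition}\label{prop:arc}
Assume \textup{(P)} or \textup{(I)}, and let $p$ be admissible. If
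$\gamma$ is a real-analytic map from an open interval into $\Theta$,
then $R_p\circ\gamma$ is real-analytic.
\end{proposition}

\begin{proof}
Under (P), the matrix $E[A^{\otimes p}]$ is positive. Its spectral
radius is then a simple eigenvalue, and the claim follows.

Assume (I). We prove analyticity at $t=0$. The operator
$T(t)=T_{\mu_{\gamma(t)}}$ extends holomorphically to small complex $t$.
By Puiseux's theorem there is $k\ge1$ such that the eigenvalues of
$T(s^k)$ are given by functions holomorphic in $s$ near $0$. Take real
numbers $s_i\downarrow0$ and eigenvectors $V_i\in\mathcal Q$ of
$T(s_i^k)$ of norm one. Passing to a subsequence, we may assume that
$V_i\to V_*$ and that the eigenvalues are $\lambda(s_i)$ for one
holomorphic branch $\lambda$. Then $V_*\in\mathcal Q$ is an eigenvector
of $T(0)$. It is positive definite by Lemma~\ref{lem:form}.

We first extend $V_*$ to a holomorphic eigenvector. The Smith normal
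form over the ring of convergent power series gives
\[
T(s^k)-\lambda(s)I=X(s)\Delta(s)Y(s),
\]
where $X,Y$ are holomorphic and invertible near $0$, and $\Delta$ is
diagonal with entries that are zero or powers of $s$. For small $s\ne0$
the kernel is $Y(s)^{-1}Z$, where $Z$ is a fixed coordinate subspace.
Since $Y(s_i)V_i\in Z$, we have $Y(0)V_*\in Z$. Thus the complex form
$V_s=Y(s)^{-1}Y(0)V_*$ satisfies $T(s^k)V_s=\lambda(s)V_s$ and tends to
$V_*$ as $s\to0$.

Now let $s$ be a small complex number with $s^k$ real. Then $\re V_s$ is
positive definite and $\abs{\arg V_s(e_1)}<\pi/6$. The operator $T(s^k)$
is real and preserves nonnegative forms, so
\[
\re\bigl(\lambda(s)^jV_s(e_1)\bigr)\ge0\qquad(j\ge1).
\]
If $\lambda(s)\notin[0,\infty)$, some power of it has argument in
$[2\pi/3,4\pi/3]$, which contradicts this inequality. Hence $\lambda(s)$
is real, and $\re V_s$ is a positive definite eigenvector.
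Lemma~\ref{lem:form} gives
\begin{equation}\label{eq:branch}
\lambda(s)=R_p(\gamma(s^k))\qquad\text{for all small $s$ with $s^k$ real}.
\end{equation}
In particular $\lambda(e^{2\pi i/k}s)=\lambda(s)$ for small $s>0$, and
therefore identically. So $\lambda$ is a convergent power series in
$s^k$. By \eqref{eq:branch}, this series represents $R_p\circ\gamma$ on
both sides of $0$.
\end{proof}

Let
$Z_p=\{(\theta,\theta')\in\Theta\times\Theta:R_p(\theta)=R_p(\theta')\}$.

\begin{lemma}\label{lem:cell}
Let $p$ be admissible and let $C\subset\Theta\times\Theta$ be a cell.
Then $C\subset Z_p$ or $\dim(C\cap Z_p)<\dim C$.
\end{lemma}

\begin{proof}
Identify $C$ with an open cube. If the dimensions are equal, then
$C\cap Z_p$ contains a ball. Join its center to any other point of the
cube by a segment. By Proposition~\ref{prop:arc}, the function
$R_p(\theta)-R_p(\theta')$ is analytic along the segment. It vanishes
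near one end, and hence on the whole segment.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Call $(\theta,\theta')$ \emph{bad} if
$\hat\rho(\mu_\theta)\ne\hat\rho(\mu_{\theta'})$. We choose
$p_1,\dots,p_j$ inductively, together with a semialgebraic set
$S_j\subset\Theta\times\Theta$ of dimension at most $2D-j$ that contains
every bad point of $Z_{p_1}\cap\dots\cap Z_{p_j}$. Start with
$S_0=\Theta\times\Theta$.

Given $S_j$ with $j\le2D$, decompose it into cells and discard those
without a bad point. Choose one bad point in each remaining cell. By
Proposition~\ref{prop:limit}, none of these finitely many points lies in
$Z_p$ when $p$ is large. Let $p_{j+1}$ be such an admissible $p$, larger
than the exponents already chosen. Let $S_{j+1}$ be the intersection of
$Z_{p_{j+1}}$ with the union of the remaining cells.
Lemma~\ref{lem:cell} gives the bound on its dimension. Finally
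$S_{2D+1}$ is empty, which proves the first statement.

For the second statement, call a point bad if it lies outside $Z_p$ for
some admissible $p$. Repeat the induction, intersecting each remaining
cell with one $Z_p$ that does not contain it. Each of the $2D+1$ steps
uses finitely many exponents, and we take $m$ at least as large as all
of them.
\end{proof}

\section{Lower Bounds on the Cutoff}\label{sec:lower}

We study two families. Let $\mathcal P_n$ consist of the uniform
distributions on pairs of positive $n\times n$ matrices. Let
$\mathcal E_n$ consist of the laws of
\[
A=\begin{cases}
M_0&\text{with probability }1/2,\\
M_1+M_2\cos\varphi+M_3\sin\varphi&\text{with probability }1/2,
\end{cases}
\]
where $\varphi$ is uniform on $[0,2\pi)$ and all possible values of $A$
are positive $n\times n$ matrices. Both are polynomial families
satisfying (P). By Theorem~\ref{thm:finite}, the joint spectral radius
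is determined by $4n^2+1$ radii in $\mathcal P_n$ and by $8n^2+1$ radii
in $\mathcal E_n$. The next two theorems are our main results.

\begin{theorem}\label{thm:pairs}
Let $k\ge1$ and $n\ge6(k+5)^2$. There are $\mu_+,\mu_-\in\mathcal P_n$,
with rational matrices, such that
\[
\rho_{p,\mu_+}=\rho_{p,\mu_-}\quad\text{for }p=1,\dots,2\uparrow^k3,
\qquad \hat\rho(\mu_-)=1<\hat\rho(\mu_+).
\]
Hence $m(\mathcal P_n)>2\uparrow^k3$, and no primitive recursive
function of $n$ bounds $m(\mathcal P_n)$.
\end{theorem}

For instance, $m(\mathcal P_{486})$ exceeds a tower of $65536$ twos.

\begin{theorem}\label{thm:ellipse}
Let $\Psi\colon\mathbb N\to\mathbb N$ be computable. For all
sufficiently large $n$ there are $\mu_+,\mu_-\in\mathcal E_n$, with
rational $M_0,\dots,M_3$, such that
\[
\rho_{p,\mu_+}=\rho_{p,\mu_-}\quad\text{for }p=1,\dots,\Psi(n),
\qquad \hat\rho(\mu_-)=1<\hat\rho(\mu_+).
\]
Hence $m(\mathcal E_n)>\Psi(n)$ for all sufficiently large $n$.
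\end{theorem}

The construction also has the following consequence.

\begin{corollary}\label{cor:undec}
Consider the problem of deciding whether two members of $\mathcal E_n$,
given by rational matrices, have the same $p$-radius for every positive
integer $p$. It is decidable for each fixed $n$, and undecidable when
$n$ is part of the input.
\end{corollary}

\begin{remark}
If $\rho_{p,\mu}<1$, then $\rho_{p,\mu}$ is the infimum of the growth
rates of stochastic Lyapunov functions of degree $p$
\cite[Proposition~5.5]{OM}. Multiply all matrices in either theorem by a
number strictly between $1/\hat\rho(\mu_+)$ and $1$. One of the two
resulting systems is exponentially stable under arbitrary switching, and
the other has exponentially growing trajectories. Yet both admit
stochastic Lyapunov functions, with the same infimal growth rate, in
every degree up to $2\uparrow^k3$ or $\Psi(n)$, respectively.
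\end{remark}

\subsection{Construction of Distributions from Graphs}

Both proofs produce two random quantities $\chi$ and $G$ such that
$\chi-G$ and $-\chi-G$ have the same low moments, while only the first
can be positive. We begin by showing how to turn such quantities into
positive matrices.

Let $\Gamma$ be $\{1,-1\}$ or $\T$, with its uniform distribution. A
\emph{scheme over $\Gamma$ with $r$ registers}, where $r\ge2$, consists
of the following data.
\begin{itemize}
\item A finite directed graph, with loops and parallel edges allowed. It
has an initial vertex and a different final vertex, and no edge leaves
the final vertex.
\item A vector $u\in\mathbb Q^r$ and, for each edge $e$, a matrix
$N_e(\zeta)=N_e^0+(\re\zeta)N_e^1+(\im\zeta)N_e^2$, where
$\zeta\in\Gamma$ and $N_e^i\in\mathbb Q^{r\times r}$.
\end{itemize}
By a \emph{path} we mean a walk $e_1\cdots e_\ell$ from the initial to
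the final vertex. Given a path and $\zeta\in\Gamma^\ell$, let $\chi$ and
$G$ be the first two coordinates of
$N_{e_\ell}(\zeta_\ell)\cdots N_{e_1}(\zeta_1)u$. Their expectations are
taken for a fixed path and independent uniform $\zeta_t$.

\begin{proposition}\label{prop:realize}
Consider a scheme with $r$ registers, $a$ nonfinal vertices, and $b$
edges, and let $n\ge1+r(a+3b+2)$. One can effectively construct
distributions $\mu_\pm$ with rational parameters, belonging to
$\mathcal P_n$ if $\Gamma=\{1,-1\}$ and to $\mathcal E_n$ if
$\Gamma=\T$, with the following properties.
\begin{enumerate}
\item If $E[\chi^iG^j]=0$ for every path, every odd $i\ge1$, and
$0\le j<m$, then $\rho_{p,\mu_+}=\rho_{p,\mu_-}$ for $p\le m$.
\item If $\chi+G\ge0$ for all paths and all $\zeta$, and $\chi>G$ for
some path and some $\zeta$, then $\hat\rho(\mu_-)=1<\hat\rho(\mu_+)$.
\end{enumerate}
\end{proposition}

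\begin{proof}
\emph{Encoding.} If $\Gamma=\{1,-1\}$, use the alphabet
$\Omega=\{0,1\}$ and put $\hat\zeta=(1+\zeta)/2$. If $\Gamma=\T$, use
$\Omega=\{0\}\cup\T$ and put $\hat\zeta=\zeta$. A random letter is $0$
with probability $1/2$ and is otherwise uniform on
$\Omega\setminus\{0\}$. The symbol $*$ stands for any nonzero letter.

Number the edges leaving each vertex by $1,2,\dots$, and let $i(e)$ be
the number of $e$. A \emph{block} is a word
\[
{*}{*}{*}\ \ \bigl(0^{i(e_1)}\,{*}\,\hat\zeta_1\,0\bigr)\cdots
\bigl(0^{i(e_\ell)}\,{*}\,\hat\zeta_\ell\,0\bigr),
\]
where $e_1\cdots e_\ell$ is a path. The block determines the path and
$\zeta$, so we may assign to it the values $f_\pm=\pm\chi-G$.

Distinct occurrences of blocks in a word are disjoint. Indeed, no block
is a proper prefix of another, because no edge leaves the final vertex.
Moreover, a block ends with $0$ and has three consecutive nonzero
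letters only at its beginning. So no block can start at a later position
inside it.

Blocks are read by a deterministic automaton. Besides its entry and
exit, it has $a+3b+2$ states. Two record the first two letters. There is
one for each nonfinal vertex. For each edge $e$ there are three, reached
from its source vertex after $0^{i(e)}$, after $0^{i(e)}{*}$, and after
$0^{i(e)}{*}\hat\zeta$.

\emph{The matrices.} Write $\R^n$ as the direct sum of a coordinate line
$\R o$, one copy of $\R^r$ for each of these states, and unused
coordinates. For $\omega\in\Omega$ define a matrix $B_\pm(\omega)$ as
follows.
\begin{itemize}
\item If $\omega\ne0$, it sends $o$ to $u$ in the copy belonging to the
state reached after one letter.
\item For each transition between states on the letter $\omega$, it maps
the source copy to the target copy. The map is $N_e(\zeta)$ when the
transition reads the letter $\hat\zeta$ of an edge $e$, and the identity
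otherwise.
\item For each transition to the exit on the letter $\omega$, it sends
$x$ in the source copy to $(\pm x_1-x_2)o$.
\end{itemize}
All other entries are zero. Put
$A_\pm(\omega)=oo^\top+\epsilon B_\pm(\omega)$.

Expand the $(o,o)$ entry of a product as a sum over sequences of
coordinates. Such a sequence either stays at $o$, with weight one, or
makes an excursion that reads a block. The excursions over a block $I$
have total weight $\epsilon^{\abs I}f_\pm(I)$, where $\abs I$ is its
length. Since occurrences are disjoint,
\begin{equation}\label{eq:product}
o^\top A_\pm(\omega_L)\cdots A_\pm(\omega_1)o
=\prod_I\bigl(1+\epsilon^{\abs I}f_\pm(I)\bigr),
\end{equation}
where $I$ runs over the occurrences of blocks in
$\omega_1\cdots\omega_L$.

Choose a rational invertible $S$ such that all entries of
$Soo^\top S^{-1}$ equal $1/n$. For a small rational $\epsilon>0$, which
can be computed from the data, all matrices $SA_\pm(\omega)S^{-1}$ are
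positive. Let $\mu_\pm$ be their law for a random letter $\omega$. It
belongs to the required family. The left side of \eqref{eq:product} is
$1/n$ times the sum of the entries of the corresponding positive
product. We may therefore use it in place of the norm in the definitions
of $\rho_{p,\mu_\pm}$ and $\hat\rho(\mu_\pm)$. Taking a single block as
the word shows that every factor in \eqref{eq:product} is positive.

\emph{The $p$-radii.} For a word $w$ put
$h_\pm(w)=(1+\epsilon^{\abs w}f_\pm(w))^p-1$ if $w$ is a block, and
$h_\pm(w)=0$ otherwise. Let $H_\pm(l)$ be the expectation of $h_\pm$ on
a random word of length $l$. By independence, the $p$th moment of
\eqref{eq:product} equals
\[
\sum_{\mathcal I}\ \prod_{I\in\mathcal I}H_\pm(\abs I),
\]
where $\mathcal I$ runs over all families of disjoint intervals in
$\{1,\dots,L\}$. Given that a random word is a block for a specified
path, its $\zeta_t$ are independent and uniform. Under the hypothesis of
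the first statement, for $1\le q\le m$ we have
\[
E[f_+^q-f_-^q]
=2\sum_{i\text{ odd}}\binom qi E\bigl[\chi^i(-G)^{q-i}\bigr]=0 .
\]
Thus $H_+=H_-$ when $p\le m$, and the $p$-radii agree.

\emph{The joint spectral radii.} Under the hypothesis of the second
statement we have $f_-\le0$. So for the minus sign \eqref{eq:product} is
at most one, with equality for the word $0^L$. Hence
$\hat\rho(\mu_-)=1$. Some block has $f_+>0$, and repeating it shows that
$\hat\rho(\mu_+)>1$.
\end{proof}

\subsection{Proof for Pairs of Matrices}

Let $d=k+1$. We use integer counters $y_0,\dots,y_d$, initially zero,
and a graph with an initial vertex $\alpha$, a vertex $\beta$, and a
final vertex. Each edge has an update, a \emph{guard} $g$, and a
\emph{cost} $c$. Guards and costs are evaluated before the update, and
counters that are not mentioned are unchanged. There is one edge
$\op{carry}_i$ for each $2\le i\le d$.
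\begin{center}
\small
\begin{tabular}{lllll}
edge&vertices&update&guard&cost\\\hline
$\op{pump}$&$\alpha\to\alpha$&$y_0\gets y_0+1$&$1$&$0$\\
$\op{start}$&$\alpha\to\beta$&none&$1$&$0$\\
$\op{halve}$&$\beta\to\beta$&$(y_0,y_1)\gets(y_0-2,y_1+1)$
  &$y_0(y_0-1)$&$0$\\
$\op{carry}_i$&$\beta\to\beta$
  &$(y_0,\dots,y_i)\gets(y_{i-1}-1,0,\dots,0,y_i+1)$
  &$y_{i-1}^2$&$y_0^2$\\
$\op{halt}$&$\beta\to$ final&none&$y_d(y_d-1)$&$y_0^2+(y_d-2)^2$
\end{tabular}
\end{center}
All guards and costs are nonnegative integers, even when counters are
negative. A path is \emph{legal} if all its guards are nonzero, and
\emph{free} if all its costs are zero.

\begin{lemma}\label{lem:counter}
Every legal path has length at least $2\uparrow^k3$. There is a free
path, and every free path is legal.
\end{lemma}

\begin{proof}
On the nonnegative integers define
\[
\phi_1(x)=x+2,\qquad \phi_i(x)=\phi_{i-1}^{x+1}(0)\quad(i\ge2),
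\]
where exponents denote iteration. These functions are increasing and
satisfy $\phi_i(x)>x$. Induction gives
$\phi_i(x)=\bigl(2\uparrow^{i-2}(x+2)\bigr)-2$ for $i\ge2$. In
particular $\phi_d^2(0)=\phi_{d+1}(1)=(2\uparrow^k3)-2$.

As long as no guard has vanished, all counters are nonnegative. Along a
legal path consider
\[
W(y)=\phi_d^{y_d}\circ\dots\circ\phi_1^{y_1}(y_0).
\]
At $\op{start}$, it equals the number of $\op{pump}$ edges used. It is
unchanged by $\op{halve}$. The edge $\op{carry}_i$ replaces an inner
value $\phi_{i-1}^{y_{i-1}}(z)$, where $z\ge0$, by
$\phi_i(y_{i-1}-1)=\phi_{i-1}^{y_{i-1}}(0)$. So it does not increase
$W$. At $\op{halt}$ we have $y_d\ge2$, and hence $W\ge\phi_d^2(0)$.
Counting the $\op{pump}$, $\op{start}$, and $\op{halt}$ edges proves the
first claim.

Next let $1\le i\le d$, and suppose that $y_0=\phi_i(x)$ and
$y_1=\dots=y_{i-1}=0$. We claim that some sequence of loops at $\beta$
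of cost zero replaces $y_0$ by $x$, increases $y_i$ by one, and has no
other net effect. For $i=1$ use $\op{halve}$. For $i\ge2$ apply the
claim for $i-1$ exactly $x+1$ times. This gives $y_0=0$ and
$y_{i-1}=x+1$, and $\op{carry}_i$ completes the induction. To obtain a
free path, use $\op{pump}$ exactly $\phi_d^2(0)$ times, then
$\op{start}$, then the claim for $i=d$ twice, and then $\op{halt}$.

Finally, consider the first vanishing guard of a path that is not legal.
If it belongs to $\op{halt}$, then $y_d\in\{0,1\}$ and the cost is
positive. Otherwise it belongs to $\op{halve}$ or some $\op{carry}_i$,
and $y_0$ is negative after that edge. It stays negative until the next
$\op{carry}$ or $\op{halt}$ edge, whose cost is therefore positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
Let $\Gamma=\{1,-1\}$. For a path with guards $g_1,\dots,g_\ell$ and
costs $c_1,\dots,c_\ell$, put
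\[
\chi=\prod_{t=1}^\ell\zeta_t,\qquad
G=\sum_{t=1}^\ell\Bigl(c_t+\frac{1-\zeta_t}{2}\,g_t\Bigr).
\]
These are computed by a scheme whose registers hold the running values
of $\chi$, $G$, $1$, and all $y_j$ and $y_j^2$. Indeed, each update sets
a counter to a constant, or to a counter plus a constant. So the updated
$y_j$ and $y_j^2$, the guards, and the costs are all linear in these
registers. We have $r=2d+5$, $a=2$, and $b=d+3$. Thus
\[
1+r(a+3b+2)=6k^2+53k+113\le6(k+5)^2 .
\]

We check the hypotheses of Proposition~\ref{prop:realize} with
$m=2\uparrow^k3$. Let $i$ be odd and $j<m$, so that $\chi^i=\chi$. If
some $g_t$ vanishes, changing the sign of $\zeta_t$ preserves $G$ and
reverses $\chi$. Hence $E[\chi G^j]=0$. Otherwise the path is legal, and
$\ell\ge m>j$ by Lemma~\ref{lem:counter}. Each monomial of $G^j$ then
omits some $\zeta_t$, and again $E[\chi G^j]=0$.

If $G\ge1$, then $\chi+G\ge0$. The only other possibility is $G=0$. In
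that case the path is free, hence legal, so every $\zeta_t$ equals $1$
and $\chi=1$. Thus $\chi+G\ge0$ always. A free path with all $\zeta_t=1$
has $\chi=1>0=G$. Proposition~\ref{prop:realize} now gives the theorem.
\end{proof}

\subsection{Proof for a Point and an Ellipse}

Random signs cancel a path on which a guard is zero. Random phases can
cancel a path on which a counter is \emph{not} zero, and this allows us
to simulate any register machine.

Consider graphs whose edges are labeled $\op{inc}_j$, $\op{dec}_j$, or
$\op{test}_j$, where $1\le j\le d$. Along a path, integer counters
$y_1,\dots,y_d$ start at zero. These edges change $y_j$ by $1$, $-1$,
and $0$, respectively. Edges of the first two kinds are called
\emph{moves}. A path is \emph{correct} if $y_j=0$ at every edge
$\op{test}_j$, for every $j$.

Take a register machine with counters $y_1,\dots,y_{d-1}$, and modify it
to empty them before halting. We turn it into such a graph. An increment
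becomes one edge. A conditional instruction on $y_j$ becomes an edge
$\op{test}_j$ for the zero branch, together with a subgraph for the
other branch whose label sequences are
\[
\op{dec}_j\,(\op{dec}_j\,\op{inc}_d)^{s}\,\op{test}_j\,
(\op{inc}_j\,\op{dec}_d)^{s'}\,\op{test}_d,\qquad s,s'\ge0 .
\]
If this subgraph is entered with $y_d=0$, its two tests succeed exactly
when $s=s'=y_j-1$. This is possible exactly when $y_j\ge1$, and the net
effect is then to decrease $y_j$ by one. Finally, put the edges
$\op{test}_1,\dots,\op{test}_d$ in sequence before the first instruction
and after halting.

The resulting graph has a correct path if and only if the machine halts
from zero counters. A correct path has at least as many moves as the
machine makes increments.

\begin{lemma}\label{lem:phase}
On this graph one can effectively construct a scheme over $\T$ with
$4d+4$ registers and the following properties.
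\begin{enumerate}
\item For odd $i$, we have $E[\chi^iG^j]=0$ if the path is incorrect or
has more than $j$ moves.
\item Always $\chi+G\ge0$. On a correct path with all $\zeta_t=1$, we
have $\chi=1$ and $G=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a path of length $\ell$, and let $a_t\in\{1,-1,0\}$ be the change
made at time $t$. If a move occurs at time $t$, let $\tau(t)$ be the
time of the last earlier test of the same counter, and put
$\kappa_t=\abs{\zeta_t-\zeta_{\tau(t)}}^2$. If a test occurs at time
$t$, let $\kappa_t$ be the square of the tested counter. Define
\[
P=\prod_{t=1}^\ell\zeta_t^{a_t},\qquad \chi=\re P,\qquad
G=\sum_{t=1}^\ell2^{\ell-t}\kappa_t .
\]
The registers hold the running values of $\re P$, $G$, $\im P$, and $1$.
For each counter they also hold its value, its square, and the real and
imaginary parts of the phase $w$ read at its last test (initially
$w=0$). A test sets $w\gets\zeta$. At a move we have
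$\kappa_t=2-2\re(\bar\zeta w)$, and $P$ is multiplied by $\zeta$ or
$\bar\zeta$. Every edge sets $G\gets2G+\kappa_t$. All updates are linear
in the registers, with coefficients affine in $\re\zeta$ and $\im\zeta$.
So this is a scheme.

Suppose that the path is incorrect, and consider its first failed test.
Let $s\ne0$ be the value of the tested counter, and let $\tau$ be the
time of the preceding test of that counter. Then
$\sum_{t:\tau(t)=\tau}a_t=s$. Rotate $\zeta_\tau$, and all $\zeta_t$
with $\tau(t)=\tau$, through the angle $\pi/s$. This preserves the law
of $\zeta$ and the value of $G$, and it replaces $P$ by $-P$. Hence
$E[\chi^iG^j]=0$ for odd $i$ and all $j$. The failed test also gives
$G\ge1$, so $\chi+G\ge0$.

Suppose that the path has more than $j$ moves. For odd $i$, the function
$\chi^i$ is a linear combination of odd powers of $P$, positive or
negative. Each of them has a nonzero exponent in the phase of every
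move. Each Laurent monomial of $G$ involves the phase of at most one
move, so each monomial of $G^j$ omits the phase of some move.
Integrating over that phase gives $E[\chi^iG^j]=0$.

Finally, suppose that the path is correct. The changes of a counter
between two consecutive tests of it sum to zero, and every move lies
between two such tests. Hence
$P=\prod(\zeta_t\bar\zeta_{\tau(t)})^{a_t}$, the product being over the
moves. Summing over the moves and using the Cauchy--Schwarz inequality,
we obtain
\[
1-\chi=\tfrac12\abs{P-1}^2
\le\tfrac12\Bigl(\sum\sqrt{\kappa_t}\Bigr)^2
\le\tfrac12\Bigl(\sum2^{t-\ell}\Bigr)\Bigl(\sum2^{\ell-t}\kappa_t\Bigr)
\le G .
\]
Thus $\chi+G\ge1$. If all $\zeta_t=1$, then $\chi=1$ and $G=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ellipse}]
Fix a register machine computing
$\Phi(k)=1+\max_{n<(k+1)^2}\Psi(n)$. Precede it by $k$ increments of its
input counter. Its graph has $k+O(1)$ vertices and edges, and $d$ does
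not depend on $k$. There is a correct path, and every correct path has
at least $\Phi(k)$ moves. By Lemma~\ref{lem:phase}, both parts of
Proposition~\ref{prop:realize} apply with $m=\Phi(k)$. They apply in
every dimension $n\ge C(k+1)$, where $C$ depends only on the fixed
machine. For large $n$ we may take $k=\lfloor\sqrt n\rfloor$, and then
$\Phi(k)>\Psi(n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:undec}]
For fixed $n$, the second part of Theorem~\ref{thm:finite} and
Proposition~\ref{prop:kron} reduce the problem to comparing the spectral
radii of finitely many rational matrices. This is decidable.

Given a register machine, construct $\mu_\pm$ by Lemma~\ref{lem:phase}
and Proposition~\ref{prop:realize}. If the machine does not halt, every
path is incorrect, so all $p$-radii agree. If it halts, the joint
spectral radii differ, and some $p$-radii differ by
Proposition~\ref{prop:limit}. This reduces the halting problem to the
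stated problem.
\end{proof}

\section{Conclusion and Discussion}

In a $D$-dimensional polynomial family of positive or of irreducible
distributions, $2D+1$ terms of the limit formula of Ogura and Martin
determine its limit. This count is optimal in general, and the indices
of the terms admit no computable bound in terms of the size of the
matrices and $D$. For pairs of positive matrices they admit no primitive
recursive bound. These statements concern exact determination. They do
not conflict with approximation: two members of $\mathcal P_n$ with the
same $m$-radius have joint spectral radii within a factor $2^{1/m}$ of
each other.

Two questions remain open. We do not know whether $m(\mathcal P_n)$ has
a computable upper bound. Also, the distributions in
Theorem~\ref{thm:pairs} satisfy all the assumptions of~\cite{OM},
whereas those in Theorem~\ref{thm:ellipse} have a singular continuous
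part and are covered by the extension in~\cite{Morris}. We do not know
how fast the cutoff grows for absolutely continuous families, such as
matrices with independent uniformly distributed entries.

\end{document}
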